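# On the number of edge eigenvalues of sparse Gaussian random geometric graphs in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the positive edge eigenvalues of the random-walk Laplacian of a random geometric graph on $n$ Gaussian samples in $\mathbb R^d$, scaled so that its continuum limit has discrete spectrum. Suppose that $d$ is fixed and sufficiently large, that the radius satisfies $n^{-1/d+\epsilon}\le r_n\le n^{-\epsilon}$, and that the edge weights are bounded above and below. We prove that, with high probability, each fixed interval $(a,b]\subset(0,\infty)$ contains
$$r_n^{-(d-8/3)+o(1)}$$
eigenvalues. The spectrum therefore fills the half-line. Almost all of the mass of the corresponding eigenvectors lies in a thin shell where the local mean degree equals the continuum percolation threshold. The lower bound comes from chains of near-critical clusters, and the upper bound from an isoperimetric inequality for slightly supercritical clusters.

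## 1. Introduction

Spectral methods for point clouds build a random geometric graph (RGG) and keep the bottom of the spectrum of its Laplacian. Their justification has two halves. Each eigenvalue of a limiting differential operator should be approximated by an eigenvalue of the graph, and the graph should have no other low eigenvalues. This paper concerns the second half for Gaussian samples.

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. $\mathcal N_d(\mathbf 0,\Sigma)$, with density $\varrho$. Given a radius $r=r_n$, an exponent $1\le p\le\infty$ and a kernel $g$, set
$$\mathbf K(i,j)=\mathbf 1(\|\mathbf x_i-\mathbf x_j\|_p\le r)\,g(\|\mathbf x_i-\mathbf x_j\|_p/r),$$
and let $\mathbf D$ be the diagonal matrix of row sums of $\mathbf K$. The scaled random-walk Laplacian is
$$\mathbf L=\frac{2m_0}{m_2r^2}(\mathbf I-\mathbf D^{-1}\mathbf K),\qquad m_l=\int_{\|u\|_p\le1}|u_1|^l g(\|u\|_p)\,du.\tag{1.1}$$
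Its continuum counterpart $\Delta_\varrho f=-\varrho^{-2}\operatorname{div}(\varrho^2\nabla f)$ has eigenvalues $\sum_i2k_i/\sigma_i^2$, where the $k_i\ge0$ are integers and the $\sigma_i^2$ are the eigenvalues of $\Sigma$.

The Gaussian tail creates many components, each contributing a zero eigenvalue. We ask how many *positive* eigenvalues $\mathbf L$ has in a fixed interval. The operator $\Delta_\varrho$ suggests a bounded number.

### 1.1 Related results on RGGs and percolation

For compactly supported densities bounded above and below, both halves are known under suitable conditions on the radius; see [11]. Connectivity for densities with unbounded support is studied in [14].

The closest work is that of Ding and Hu [9]. Its first version asserts, in every dimension, that the eigenvalues of $\mathbf L$ above a small fixed level converge in order to the positive eigenvalues of $\Delta_\varrho$. A later version changes the indexing. It states that $\mathbf L$ has eigenvalues close to each positive eigenvalue of $\Delta_\varrho$, and bounds the number of preceding eigenvalues, zeros included, by $O(r^{-d}(\log n)^{d/2})$. It does not determine how many of these are positive.

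For homogeneous percolation, Kirsch and Müller [15] showed that long linear clusters govern the bottom of the subcritical spectrum. The supercritical case is treated in [19] for the lattice and in [16] for RGGs, at a fixed distance from criticality. Percolation whose parameter crosses the critical value in space was introduced in [22] and analysed in the plane in [20]. For the geometry of high-dimensional critical clusters, see [17]. The mean-field estimates that we use in the continuum are from [6, 8, 12].

### 1.2 Contributions and ideas

For large fixed $d$ and polynomial radii, Theorem 2.1 determines the growth exponent of the number of eigenvalues in any fixed interval and locates the eigenvectors. The exponent $d-8/3$ does not depend on the interval, the metric, the kernel or the covariance. To our knowledge, neither bound was known.

Several ideas are borrowed. Our chains are a near-critical analogue of the linear clusters of [15]. Comparing intensities through the likelihood of an explored cluster follows [7, 13]. Theorem 3.2 combines the differential inequality of [10] with a cluster repulsion argument, and the passage from it to isoperimetry follows Pete [21]. The capacity in that theorem appears for lattice percolation in [3]. Counting eigenvalues through expansion of small sets follows [2].

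Section 2 states the results and the strategy. Section 3 treats near-critical clusters, and Section 4 proves the main results. The appendices contain the cited inputs and the remaining proofs.

**Conventions.** Constants $c,C$ and those implicit in $\lesssim,\asymp$ may depend on all fixed parameters, including $d$. We write $A\lessapprox B$ for $A\le(\log n)^CB$, and "w.h.p." for "with probability $1-o(1)$". Cardinality is $\#$, and $|\cdot|$ is Euclidean norm or Lebesgue measure. Paths are self-avoiding, $\operatorname{dist}$ is graph distance, and $B(x,j)$ is a ball for this distance. For a function $f$ on the vertices,
$$\|f\|^2=\sum_x\mathbf D(x,x)f(x)^2,\qquad \mathcal E(f)=\tfrac12\sum_{x,y}\mathbf K(x,y)(f(x)-f(y))^2 .$$
The *gap* of a component is the smallest positive eigenvalue of $\mathbf I-\mathbf D^{-1}\mathbf K$ on it.

## 2. Main results and proof strategy

### 2.1 Main results

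Let $\mathsf N(a,b]$ be the number of eigenvalues of $\mathbf L$ in $(a,b]$, with multiplicity. Let $\omega$ be the volume of the unit $\ell_p$ ball. Let $\zeta_c$ be the critical mean degree for percolation of the homogeneous Poisson RGG with the $\ell_p$ metric.

**Theorem 2.1.** *For each $1\le p\le\infty$ there is $d_0$ with the following property. Fix $d\ge d_0$, a positive definite $\Sigma$, and a measurable $g$ bounded above and below on $[0,1]$ by positive constants. Assume that for some fixed $\epsilon>0$,*
$$n^{-1/d+\epsilon}\le r\le n^{-\epsilon}.\tag{2.1}$$
*For all fixed $0\le a<b<\infty$ there is $C$ such that w.h.p.*
$$r^{-(d-8/3)}e^{-C\sqrt{\log n}}\le\mathsf N(a,b]\le r^{-(d-8/3)}(\log n)^C.\tag{2.2}$$
*Moreover, let $f_1,\dots,f_{\mathsf N}$ be eigenvectors for these eigenvalues, orthonormal for $\|\cdot\|$, and let*
$$\mathcal S=\big\{\mathbf x:\ |n\omega r^d\varrho(\mathbf x)-\zeta_c|\le r^{2/3}(\log n)^C\big\}.$$
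*Then w.h.p.*
$$\frac1{\mathsf N}\sum_{j=1}^{\mathsf N}\|f_j\mathbf 1_{\mathcal S^c}\|^2\le\frac C{\log n}.\tag{2.3}$$

The lower bound extends to moving intervals.

**Proposition 2.2.** *Under the assumptions of Theorem 2.1, for each $\vartheta>0$ there are $C_0,C$ with the following property. If $\mu=\mu_n$ is deterministic and $C_0/\log n\le\mu\le(\log n)/C_0$, then w.h.p.*
$$\mathsf N(e^{-\vartheta}\mu,e^{\vartheta}\mu]\ge r^{-(d-8/3)}\exp\big(-C\sqrt{(\log n)/\mu}\big).$$
*In particular, the smallest positive eigenvalue of $\mathbf L$ is $O(1/\log n)$ w.h.p.*

**Example 2.3.** Let $d\ge d_0$, $\Sigma=\mathbf I$ and $r=n^{-\alpha}$ with $0<\alpha<1/d$. The spectrum of $\Delta_\varrho$ is $\{0,2,4,\dots\}$. Nevertheless, w.h.p. $\mathbf L$ has $n^{\alpha(d-8/3)+o(1)}$ eigenvalues in $(1/2,3/2]$.

**Remark 2.4.** Fix $\delta>0$ and let $K_0$ count the eigenvalues of $\mathbf L$ in $[0,\delta]$. By (2.2), the $(K_0+k)$-th smallest eigenvalue tends to $\delta$ in probability for every fixed $k\ge1$. Thus the convergence claim in Theorem 2.2 of the first version of [9] fails for $d\ge d_0$. Its proof excludes an extra eigenvalue by testing against a Hermite function that overlaps the eigenvector. That function and the overlap depend on $n$, whereas the consistency estimate concerns a fixed function. Our result does not conflict with the later version.

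**Remark 2.5.** The constant $d_0$ comes from the lace expansion and is not explicit. We make no claim in low dimensions, and we do not determine the subpolynomial factor in (2.2).

### 2.2 Proof strategy

Divide all positions by $s=\omega^{1/d}r$. Two points are then adjacent when their difference lies in $U$, the $\ell_p$ ball of volume one. The sample has intensity $\Lambda(y)=ns^d\varrho(sy)$. Its distance from criticality is
$$\mathsf e(y)=\log(\Lambda(y)/\zeta_c)=\tfrac12\big(R^2-s^2y^\top\Sigma^{-1}y\big),\qquad R^2\asymp\log n.\tag{2.4}$$

The exponent has the following informal explanation, ignoring logarithms. At distance $w$ from the ellipsoid $\{\mathsf e=0\}$ we have $|\mathsf e|\approx rw$, and the mean-field correlation length is $|\mathsf e|^{-1/2}$. The critical layer therefore has width $r^{-1/3}$. Its large clusters have $r^{-4/3}$ vertices and resistance $r^{-2/3}$. Their relaxation time is $r^{-2}$, which is exactly the scale in (1.1). There are $r^2$ such clusters per unit volume, and the layer has volume $r^{-(d-1)-1/3}$. This gives $r^{-(d-8/3)}$ clusters.

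For the lower bound, we join about $\sqrt{\log n}$ clusters in series and tune the gap through their number. For the upper bound, we cut the graph into cells of near-critical size. The critical layer has $r^{-(d-8/3)+o(1)}$ cells. Further inside, the graph of cells expands on small sets and contributes far fewer eigenvalues.

Let $\mathcal P$ be the Poisson process with intensity $\Lambda$. Two kinds of statements pass from $\mathcal P$ to the sample.

* **(P1)** Statements that fail with probability $o(n^{-1/2})$, by conditioning on $\#\mathcal P=n$.
* **(P2)** Statements that hold w.h.p. and concern only the points in $\{\mathsf e\le1\}$. This region has Gaussian mass $q=o(1)$, and $d_{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$.

## 3. Near-critical clusters

Let $\eta$ be a Poisson process of constant intensity $\zeta$. Let $\mathcal C(x)$ be the cluster of $x$ in $\eta\cup\{x\}$, and put $\mathcal C=\mathcal C(0)$ and $\tau_\zeta(y)=\mathbb P_\zeta(y\in\mathcal C+U)$. The intensity measure of $\mathcal C$ is $\mathsf t=\delta_0+\zeta\tau_\zeta(y)\,dy$, with total mass $\chi=\mathbb E\#\mathcal C$. Write $\varphi=\mathbf 1_U$ and $\zeta_\ell=\zeta_c(1-1/\ell)$.

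The next lemma is deduced from [6, 8, 12] in Appendix A. It fixes $d_0$, which we take to be at least $2000$.

**Lemma 3.1.** *For $d\ge d_0$ we have $1\le\zeta_c\le2$ and*
$$\tau_{\zeta_c}(y)\lesssim(1+|y|)^{2-d},\qquad\mathbb P_{\zeta_c}(\#\mathcal C\ge k)\lesssim k^{-1/2}.\tag{3.1}$$
*At intensity $\zeta_\ell$, uniformly in $\ell\ge2$,*
$$\chi\asymp\ell,\qquad\int|y|^2\,d\mathsf t\lesssim\ell^2,\tag{3.2}$$
$$\int\varphi^{*2}\,d(\mathsf t^{*4}-\delta_0)\le\beta:=2^{-19},\qquad\|\varphi^{*2}*\mathsf t^{*5}\|_\infty\lesssim1.\tag{3.3}$$

We use the Mecke formula, Russo's formula and the Poincaré inequality for Poisson processes [18]. We also use the BK inequality [12, Theorem 2.1]: the probability that increasing events occur disjointly is at most the product of their probabilities. It gives the tree-graph bounds [1], in particular, for $f\ge0$,
$$\mathbb E\Big[\#\mathcal C\sum_{y\in\mathcal C}f(y)\Big]\le\chi\int f\,d\mathsf t^{*2},\qquad\mathbb E(\#\mathcal C)^j\le(2j-3)!!\,\chi^{2j-1}.\tag{3.4}$$
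Since $U$ is covered by boundedly many translates of $U/2$, a point is adjacent to at most $C$ components of any configuration.

Put $G(y)=(1+|y|)^{4-d}$. For a finite set $K$, define
$$\operatorname{cap}K=\max_{\emptyset\ne K'\subset K}\frac{(\#K')^2}{\sum_{x,y\in K'}G(x-y)}.$$

**Theorem 3.2.** *Let $d\ge d_0$, $0<\varepsilon\le1$, and let $O$ be bounded and open. Let $\mathcal Q$ be a Poisson process whose intensity is bounded, and is at least $\zeta_c(1+\varepsilon)$ on $O$. The cluster $K$ of a fixed point $x$ in $\mathcal Q\cup\{x\}$ satisfies*
$$\mathbb P(K+U\subset O,\ \operatorname{cap}K\ge\kappa)\le2e^{-c\varepsilon^2\kappa},$$
*where $c$ depends only on $d$ and $p$.*

*Proof.* **Step one.** Let $K\subset O$ be finite and deterministic. Write $K\leftrightarrow O^c$ if a path in $K\cup\eta$ joins $K$ to a point outside $O$. We show that
$$\mathbb P_{\zeta_c(1+\varepsilon/2)}(K\not\leftrightarrow O^c)\le e^{-c\varepsilon\operatorname{cap}K}.\tag{3.5}$$

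Take $\zeta<\zeta_c$ close to $\zeta_c$, and let $K'$ attain the capacity. For $z\in\eta$ put $N(z)=\#\{x\in K':z\in\mathcal C(x)\}$. Then $\mathbb E\sum_zN(z)=(\chi-1)\#K'$. If $z\in\mathcal C(x)\cap\mathcal C(y)$ with $x\neq y$, some point of $\eta$ is joined disjointly to $x,y,z$. Since $\tau_\zeta*\tau_\zeta\lesssim G$ by (3.1),
$$\mathbb E\sum_zN(z)^2\lesssim\chi\sum_{x,y\in K'}G(x-y).$$
By Cauchy–Schwarz, the expected number of points of $\eta$ joined to $K$ is at least $c\chi\operatorname{cap}K$.

For bounded measurable $S\supset K$, let $\psi_\zeta(S)$ be the expected volume of the set of $y\notin S$ adjacent to the cluster of $K$ in $K\cup(\eta\cap S)$. Splitting a path at its first point outside $S$ gives
$$c\chi\operatorname{cap}K\le\zeta|S|+\zeta\psi_\zeta(S)\chi .$$
Divide by $\chi$ and let $\zeta\uparrow\zeta_c$. By monotonicity, $\psi_\zeta(S)\gtrsim\operatorname{cap}K$ for all $\zeta\ge\zeta_c$ and all such $S$.

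Let $\mathcal G$ be the union of the clusters of $\eta$ meeting $O^c$, and put $S=O\setminus(\mathcal G+U)$. Given $\mathcal G$, the other points form a Poisson process on $S$. Also, $K\not\leftrightarrow O^c$ exactly when $K\subset S$. For $\zeta\ge\zeta_c$, Russo's formula gives
$$-\frac d{d\zeta}\mathbb P_\zeta(K\not\leftrightarrow O^c)=\mathbb E[\mathbf 1_{K\subset S}\,\psi_\zeta(S)]\gtrsim\operatorname{cap}K\cdot\mathbb P_\zeta(K\not\leftrightarrow O^c).$$
Integration proves (3.5).

**Step two.** Now let $K$ be the cluster in the statement and $F$ the event considered there. Since $F$ depends only on $\mathcal Q\cap O$, we may assume $\mathcal Q=\eta\cup\eta'$. Here $\eta$ has intensity $\zeta=\zeta_c(1+\varepsilon/2)$, and the independent process $\eta'$ has intensity at least $\varepsilon/2$ on $O$. Put $X=|(K+U)\cap(\mathcal G+U)|$.

Given $K$, the process $\eta\setminus(K+U)$ is Poisson. On $F$, the set $\mathcal G$ is the union $\mathcal G_K$ of its clusters meeting $O^c$. For deterministic $K$ with $K+U\subset O$, considering the last point of a path in $K+U$ shows that
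$$\mathbb P_\zeta(K\not\leftrightarrow O^c)=\mathbb E\exp\big(-\zeta|(K+U)\cap(\mathcal G_K+U)|\big).$$
Hence $\mathbb E[e^{-\zeta X};F]\le e^{-c\varepsilon\kappa}$, and $\mathbb P(F,\,X\le c'\varepsilon\kappa)\le e^{-c\varepsilon\kappa/2}$ for small $c'$.

Next, condition instead on $\eta$ and $\eta'\setminus(\mathcal G+U)$. These determine the cluster $K^*$ of $x$ in $\{x\}\cup(\mathcal Q\setminus(\mathcal G+U))$. On $F$ we have $K=K^*$, and $\eta'$ has no point in $(K^*+U)\cap(\mathcal G+U)$. Thus $\mathbb P(F,\,X>c'\varepsilon\kappa)\le e^{-c'\varepsilon^2\kappa/2}$. ∎

Let $\partial K$ be the set of vertices outside $K$ that are adjacent to $K$. For each deterministic $\varepsilon\in(0,1]$, with probability $1-O(n^{-3})$,
$$\#\partial K+1\gtrsim\frac{\varepsilon^2\operatorname{cap}K}{\log n}\quad\text{for all connected }K\subset\mathcal P\text{ with }K+U\subset\{\mathsf e>\varepsilon\}.\tag{3.6}$$
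Indeed, $K$ is a component of $\mathcal P\setminus\partial K$. Apply the Mecke formula to $\partial K$ and one point of $K$. The expected number of such sets with $\#\partial K=j$ and $\operatorname{cap}K\ge\kappa$ is at most $2n^{j+1}e^{-c\varepsilon^2\kappa}$. Take $\kappa=C(j+1)\varepsilon^{-2}\log n$ and sum over $j$.

The following two lemmas are proved in Appendix B.

**Lemma 3.3.** *Let $\rho\in[r^{-1/20},r^{-1}]$ be an integer and put $\delta=(\log n)^2/\rho$. Add a fixed point $x$ to a Poisson process of intensity at most $\zeta_ce^{1/\rho}$. With probability $1-O(e^{-c\log^2n})$:*

* *(a) $B(x,10\rho)$ lies within Euclidean distance $\sqrt\rho\log^4n$ of $x$;*
* *(b) $\#B(x,10\rho)\le\rho^2\log^2n$;*
* *(c) either $B(x,\rho)$ is the whole cluster of $x$, or $\#B(x,\rho)\ge\delta^{-2}$;*
* *(d) some set of at most $\log^5n$ vertices meets every path from $B(x,2\rho)$ to the complement of $B(x,5\rho)$.*

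*The probability that a path of $\rho$ steps starts at $x$ is $O(\delta)$. It is $O(e^{-c\log^2n})$ if the intensity is at most $\zeta_ce^{-\delta/2}$.*

**Lemma 3.4.** *Consider the clusters of $\mathcal P\cap\{\mathsf e\le5r^{1/10}\}$ with at least $r^{-1/20}$ points. With probability $1-O(n^{-3})$, every nonempty subset $K$ of their union with $\#K\le r^{-5}$ has $\operatorname{cap}K\gtrsim\#K/\log^2n$.*

## 4. Proof of main results

The lower bound in (2.2) is Proposition 2.2 with $\mu=(a+b)/2$ and small $\vartheta$. We prove that proposition in Section 4.1, and the rest of Theorem 2.1 in Section 4.2.

### 4.1 Proof of Proposition 2.2

Put $\ell=(sR)^{-2/3}$ and $\zeta=\zeta_\ell$. For a finite set $S$, define
$$w_\Lambda(S)=\prod_{y\in S}\Lambda(y)\,\exp\Big(-\int_{S+U}\Lambda\Big),$$
and define $w_\zeta$ likewise. For disjoint sets, both weights satisfy
$$w(S\cup S')\ge w(S)w(S').\tag{4.1}$$
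Let $\mathfrak m=\sum_j\mathrm{Leb}^{\otimes j}/j!$, a measure on finite sets, and let $\mathfrak m_0$ be its image under $S\mapsto S\cup\{0\}$. On connected sets, the components of $\mathcal P$ have intensity $w_\Lambda\,d\mathfrak m$, and $\mathcal C$ has law $\zeta^{-1}w_\zeta\,d\mathfrak m_0$.

A *block* is a triple $\mathsf b=(S,x,u)$ with $S$ connected, $0,x\in S$ and $u\in U$. Give blocks the probability law
$$\nu=(\zeta\chi)^{-1}w_\zeta(S)\,\mathfrak m_0(dS)\otimes\text{counting}(dx)\otimes du .$$
Under $\nu$, the set $S$ has the size-biased law of $\mathcal C$. So does $S-x$, by translation invariance.

Given $z_1\in\mathbb R^d$ and blocks $\mathsf b_1,\dots,\mathsf b_m$, put $z_{i+1}=z_i+x_i+u_i$. We call the sets $z_i+S_i$ *pieces*, and the edges $\{z_i+x_i,z_{i+1}\}$, $i<m$, *links*. The sequence is *proper* if the pieces are disjoint and the links are the only edges between them.

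The change of variables from $(z_1,u_1,\dots,u_{m-1})$ to $(z_1,\dots,z_m)$ has Jacobian one. Thus integrating over proper sequences against $dz_1\prod_i(\mathfrak m_0\otimes\text{counting}\otimes du_i)$ amounts to integrating their union against $\mathfrak m$ and summing over its decompositions.

**Step one: good blocks.** By (3.4), the intensity measures of $S$ and $S-x$ are at most $\mathsf t^{*2}$, with the same unit atom at $0$. For two independent blocks, the expected number of adjacent pairs across the two pieces, other than the link, is therefore at most the integral in (3.3). So they are proper with probability at least $1-\beta$.

Let $\mathsf n(\mathsf b)$ count the edges of $S$ whose individual removal separates $0$ from $x$. Proper pairs correspond to blocks with one such edge marked. By (4.1),
$$\mathbb E_\nu\mathsf n\ge\zeta\chi(1-\beta)\ge\chi/2.$$
Counting points and ordered pairs of points on a geodesic, the BK inequality gives $\mathbb E_\nu\operatorname{dist}(0,x)\le\chi$ and $\mathbb E_\nu\operatorname{dist}(0,x)^2\le2\chi^2$. As $\mathsf n\le\operatorname{dist}(0,x)$, the Paley–Zygmund inequality yields
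$$\nu(\mathsf n\ge\chi/4)\ge1/32.\tag{4.2}$$

Put $\deg(y)=\#(S\cap(y+U))$ and $M_f(S)=\sum_{y\in S\setminus\{0\}}f(y)-\zeta\int_{S+U}f$. With $y_1,\dots,y_d$ the coordinate functions, define
$$\Phi(S)=\sum_{y\in S}\Big[\deg(y)\Big(1+\frac{\operatorname{dist}(0,y)}\ell\Big)+\frac{|y|^2}\ell\Big]+M_1^2+\frac1\ell\sum_{i=1}^dM_{y_i}^2 .$$
We claim that $\mathbb E\Phi(\mathcal C)\lesssim\ell$. Exploring $\mathcal C$ by generations expresses $M_f$ as a sum of orthogonal compensated Poisson integrals, so $\mathbb EM_f^2=\zeta\int f^2\tau_\zeta$. With (3.2), this handles all terms except the one containing $\deg$.

By re-rooting, that term has mean $\mathbb E[\deg(0)Y_0]$, where $Y_v=\sum_{y\in\mathcal C(v)}(1+\operatorname{dist}(v,y)/\ell)$. We have $\mathbb EY_v\le\chi+\chi^2/\ell\lesssim\ell$. Adding a point $v\in U$ raises $Y_0$ by at most $2Y_v$. The Mecke formula gives $\mathbb E[\deg(0)Y_0]\le(1+3\zeta)\mathbb EY_0$, proving the claim.

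Cauchy–Schwarz, (3.4) and (3.1) now give
$$\nu(\Phi>A\ell^2)\le\chi^{1/2}\,\mathbb P(\Phi(\mathcal C)>A\ell^2)^{1/2}\lesssim A^{-1/2},$$
$$\nu(\#S<\ell^2/A)\le\chi^{-1}\mathbb E_{\zeta_c}[\#\mathcal C\wedge(\ell^2/A)]\lesssim A^{-1/2}.$$
Also $\mathbb E_\nu|x|^2\lesssim\ell$. By (4.2), for a large constant $A$ the blocks satisfying
$$\#S\ge\ell^2/A,\quad\Phi(S)\le A\ell^2,\quad|x|\le A\sqrt\ell,\quad\ell/A\le\mathsf n\le\operatorname{dist}(0,x)\le A\ell\tag{4.3}$$
have probability at least $1/64$. Call them *good*. A good block has Euclidean radius $O(\ell)$, since it is connected and $\sum_{y\in S}|y|^2\le A\ell^3$.

**Step two: chains.** Give edges the weights induced by $g$. A good block has total weighted degree $\asymp\ell^2$, and effective resistance $\asymp\ell$ between $0$ and $x$. Put $\vartheta'=\vartheta/7$. Using these two quantities, divide the good blocks into $J=O(1)$ classes, within which each varies by a factor at most $e^{\vartheta'}$. Discard the classes of probability below $1/(128J)$. The rest have total probability at least $1/128$.

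Write $-\mathsf b=(-S,-x,-u)$. Say that $(\mathsf b,\mathsf b')$ *clashes* if $(\mathsf b,\mathsf b')$ or $(\mathsf b,-\mathsf b')$ is not proper. This has probability at most $2\beta$. By averaging, there are two retained classes, possibly equal, for which the conditional probability of a clash in either order is at most $4\beta\cdot128^2=1/8$.

Let $m\le\frac12\log\ell$. Sample $m$ independent blocks, alternately from $\nu$ conditioned on these two classes. Each clash of consecutive blocks is independent of the family of all other such clashes except its two neighbours. Since $\frac18=\frac12(1-\frac12)^2$, the Lovász local lemma shows that none occurs with probability at least $2^{1-m}$.

This event and the law of the sequence are invariant under sign changes of individual blocks. By [4], any sequence of vectors of norm at most one in $\mathbb R^d$ can be signed so that all partial sums have norm at most $2d$. Hence, with probability at least $2\cdot4^{-m}$, there is no clash and
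$$\max_i|z_i-z_1|\le4dA\sqrt\ell.\tag{4.4}$$

Now consider pieces $i$ and $j\ge i+2$. The difference of two of their points is
$$y'+(x_i-y)+x_{i+1}+u_i+u_{i+1},\qquad y\in S_i,\ y'\in S_j,$$
plus terms from other blocks. Replace the laws of blocks $i,i+1,j$ by $\nu$, at a cost $(128J)^3$. Then $x_{i+1}$ has law $\mathsf t/\chi$, so the expected number of adjacent pairs is
$$O\big(\chi^{-1}\|\varphi^{*2}*\mathsf t^{*5}\|_\infty\big)=O(1/\ell).$$
The sum over $i,j$ is $O(m^2/\ell)=o(4^{-m})$.

Call a proper alternating sequence satisfying (4.4) a *chain*. We have shown that
$$\nu^{\otimes m}(\text{chains})\ge(512J)^{-m}.\tag{4.5}$$

**Step three: the gap of a chain.** Let $m=2k$. Let $V_j$ be the union of pieces $2j-1$ and $2j$, and put $o_j=z_{2j-1}$. There are numbers $\mathsf v\asymp\ell^2$ and $\mathsf r\asymp\ell$, determined by the two classes, with the following property. Up to factors $e^{\pm2\vartheta'}$, each $V_j$ has total weighted degree $\mathsf v$, and the resistance between $o_j$ and $o_{j+1}$ is $\mathsf r$.

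For a function $f$ on the chain, let $\bar f=f(o_j)$ on $V_j$. Cauchy–Schwarz along geodesics and (4.3) give $\|f-\bar f\|^2\lesssim\ell^3\mathcal E(f)$. Therefore
$$\mathrm{gap}^{-1/2}=\sup_f\frac{\min_c\|f-c\|}{\mathcal E(f)^{1/2}}=\sup_f\frac{\min_c\|\bar f-c\|}{\mathcal E(f)^{1/2}}+O(\ell^{3/2}).$$
The $o_j$ separate the chain in series. Minimizing $\mathcal E(f)$ with the values $f(o_j)$ fixed reduces the last supremum to that of a weighted path on $k$ vertices. Up to a factor $e^{\pm2\vartheta'}$, it equals $\sqrt{\mathsf v\mathsf r}/(2\sin(\pi/2k))$. For $k$ above a constant, the gap is thus $\pi^2/(\mathsf v\mathsf rk^2)$ up to a factor $e^{\pm5\vartheta'}$.

Since $\ell^3r^2\asymp1/\log n$, we can choose a deterministic
$$m=2k\asymp\sqrt{(\log n)/\mu}$$
such that every component formed by a chain gives $\mathbf L$ an eigenvalue within a factor $e^{\pm6\vartheta'}$ of $\mu$. Taking $C_0$ large makes $k$ large enough, and makes $m/\log n$ as small as we need.

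**Step four: counting chains.** Let $\mathcal W=\{|\mathsf e|\le1/\ell\}$. By (2.4), $|\mathcal W|\gtrsim r^{-d}/\ell$. For $z$ within $O(\sqrt\ell)$ of $\mathcal W$,
$$h(y):=\log(\Lambda(z+y)/\zeta)=h_0+v\cdot y-q(y),$$
where $|h_0|\lesssim\ell^{-1}$, $|v|\lesssim\ell^{-3/2}$ and $0\le q(y)\lesssim\ell^{-3}|y|^2$. For a good block, $|h(y)|\lesssim\ell^{-1}+\ell^{-3/2}|y|=o(1)$ on $S+U$. The bound $\Phi(S)\le A\ell^2$ then gives
$$\log\frac{w_\Lambda(z+S)}{w_\zeta(S)}\ge h_0+h_0M_1+\sum_iv_iM_{y_i}-\sum_{y\in S}q(y)-\zeta\int_{S+U}h^2\ge-C.$$
By (4.1), (4.4) and (4.5), the expected number of components of $\mathcal P$ equipped with a chain decomposition having $z_1\in\mathcal W$ is at least $|\mathcal W|\ell^me^{-Cm}$.

A decomposition is determined by $z_1$, $z_m+x_m$ and the links. The component has at most $mA\ell^2$ points. All links lie on any fixed geodesic between these two endpoints, which has at most $2mA\ell$ edges. So a component has at most
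$$(mA\ell^2)^2\binom{\lceil2mA\ell\rceil}{m-1}\le e^{Cm}\ell^{m+3}$$
decompositions. The number $Z$ of such components satisfies
$$\mathbb EZ\ge r^{-d}\ell^{-4}e^{-Cm}\ge r^{-(d-8/3)}e^{-Cm}\ge r^{-(d-3)}.$$

Adding a point changes $Z$ by $O(1)$, and only if the point lies within $O(\ell)$ of $\mathcal W$. There $\Lambda=O(1)$, so the Poincaré inequality gives $\operatorname{Var}Z\lessapprox r^{-d}$. Hence $Z\ge\mathbb EZ/2$ w.h.p. By (P2) and Step three, the proposition follows. ∎

### 4.2 Proof of the upper bound and of (2.3)

Let $\mathcal H$ be the orthogonal complement of the kernel of $\mathbf L$. Say that a vertex set $A$ has *cost* at most $N$ if, on a subspace of codimension at most $N$ in $\mathcal H$,
$$\|f\mathbf 1_A\|^2\le(\log n)^{-2}\big(\|f\|^2+r^{-2}\mathcal E(f)\big).\tag{4.6}$$
We cover the vertices by $O(\log n)$ sets and bound their costs.

Put $\varepsilon_1=r^{2/3}(\log n)^{C_1}$. The constant $C_1\ge10$ is chosen last, and the exponents hidden in $\lessapprox$ do not depend on it.

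By (P1), we may apply (3.6) and Lemmas 3.3 and 3.4 to the sample, at all vertices and for $O(\log n)$ parameter values simultaneously. Standard tail bounds give two further facts w.h.p. All vertices lie in a ball of radius $O(\sqrt{\log n}/r)$, on which $|\nabla\mathsf e|\lesssim r\sqrt{\log n}$. Each unit lattice cube on which $\Lambda\le4\log^2n$ contains $\lessapprox1$ vertices.

Call a component *fast* if it is a single vertex or its gap is at least $r^2\log^2n$. Call the other components, and their vertices, *slow*. The union of the fast components has cost zero. By Cauchy–Schwarz along geodesics, a component with degrees $\lessapprox1$ satisfies
$$\mathrm{gap}^{-1}\lessapprox(\text{number of vertices})\cdot(\text{graph diameter}).\tag{4.7}$$

**Step one: cells.** Fix $\varepsilon=2^j\varepsilon_1\le r^{1/10}$ with $j\ge0$, and put $\rho=\lfloor1/(16\varepsilon)\rfloor$. Apply Lemma 3.3 to the points in $\{\mathsf e\le1/\rho\}$. By (a), on a ball $B(x,10\rho)$ the value of $\mathsf e$ differs from $\mathsf e(x)$ by at most
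$$r\sqrt\rho\log^5n\le\varepsilon(\log n)^{-C_1}.\tag{4.8}$$
If $\mathsf e(x)\le8\varepsilon$, this ball therefore coincides with the ball in the full graph. Also,
$$\rho^3\le r^{-2}(\log n)^{-3C_1}.\tag{4.9}$$
If such an $x$ is slow, then (b), (4.7) and (4.9) show that $B(x,\rho)$ is not its whole component. By (c), $\#B(x,\rho)\gtrapprox\rho^2$.

Among the slow vertices with $\mathsf e\le8\varepsilon$, choose a maximal set of *centres* at mutual graph distances greater than $2\rho$. Assign each vertex within distance $2\rho$ of a centre to its nearest centre, breaking ties by a fixed order. The resulting cells $Q_o$ cover these slow vertices. They contain the geodesics to their centres and satisfy $B(o,\rho)\subset Q_o\subset B(o,2\rho)$.

Let $\Gamma$ be the simple graph on the centres in which $o\sim o'$ when an edge joins their cells. By the volume bounds, $\Gamma$ has degrees $\lessapprox1$. Cauchy–Schwarz along geodesics gives
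$$\sum_o\sum_{x\in Q_o}(f(x)-f(o))^2+\rho^2\sum_{o\sim o'}(f(o)-f(o'))^2\lessapprox\rho^3\mathcal E(f).\tag{4.10}$$

**Step two: the critical layer.** Take $\varepsilon=\varepsilon_1$ and $\delta=(\log n)^2/\rho$. Let $A_0$ be the set of slow vertices with $\mathsf e\le\varepsilon_1$. Every slow vertex with $\mathsf e\le2\varepsilon_1$ starts a path of $\rho$ steps. The last assertion of Lemma 3.3, applied in $\{\mathsf e\le-\delta/2\}$, together with (4.8), shows that w.h.p. every slow vertex has $\mathsf e\ge-\delta$.

The region $\{-\delta\le\mathsf e\le2\varepsilon_1\}$ has volume $\lessapprox\varepsilon_1r^{-d}$. By Lemma 3.3, Markov's inequality and (P2), w.h.p. it contains $\lessapprox\varepsilon_1^2r^{-d}$ vertices that start such a path. Each cell has $\gtrapprox\varepsilon_1^{-2}$ vertices, so $\lessapprox\varepsilon_1^4r^{-d}$ cells meet $A_0$.

Require $f$ to vanish at their centres. Then (4.9) and (4.10) imply (4.6). Thus
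$$\operatorname{cost}(A_0)\lessapprox r^{-(d-8/3)}(\log n)^{4C_1}.\tag{4.11}$$

**Step three: slightly supercritical layers.** For $\varepsilon$ as in Step one, let $A$ be the set of slow vertices with $\varepsilon<\mathsf e\le2\varepsilon$. Put $M=r^{-3}$. We claim that every set $\mathcal K$ of at most $M$ centres in $\{\varepsilon/2\le\mathsf e\le4\varepsilon\}$ has $\gtrapprox\#\mathcal K$ boundary edges in $\Gamma$.

We may assume that $\mathcal K$ is connected. Let $K$ be the union of its cells, and $\partial_\Gamma\mathcal K$ the set of its outside neighbours in $\Gamma$. Let $W$ be the union of the cutsets in Lemma 3.3(d) over the centres in $\partial_\Gamma\mathcal K$, so that $\#W\lessapprox\#\partial_\Gamma\mathcal K$.

A path from $K$ to $\{\mathsf e\le\varepsilon/3\}$ enters a cell $Q_o$ with $o\in\partial_\Gamma\mathcal K$. By (4.8) it later leaves $B(o,5\rho)$, so it meets $W$. Delete $W$, and let $K_1,K_2,\dots$ be the resulting components that meet $K$. Then $K_i+U\subset\{\mathsf e>\varepsilon/4\}$.

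Since $\#K\le r^{-5}$, Lemma 3.4 and (3.6) give
$$\#\partial K_i+1\gtrapprox\varepsilon^2\,\#(K_i\cap K).$$
Each vertex of $W$ is adjacent to $O(1)$ of the $K_i$. As $K$ is connected, there are $O(\#W+1)$ of them. Summing over $i$ gives $\#W+1\gtrapprox\varepsilon^2\#K$, and hence
$$\#\partial_\Gamma\mathcal K+1\gtrapprox\#\mathcal K.$$
If $\partial_\Gamma\mathcal K$ were empty, $K$ would be a component with $\lessapprox1$ cells. It would then be fast by (4.7) and (4.9). This is impossible, and the claim follows.

Apply Lemma C.1 to $\Gamma$, with $\mathcal A$ the set of centres of cells meeting $A$, with $\gamma=(\log n)^{-C_1}$, and with $T\lessapprox1$. By (4.8), for large $C_1$ the $T$-neighbourhood of $\mathcal A$ lies where the claim applies. On the subspace given by the lemma, (4.10) yields
$$\|f\mathbf 1_A\|^2\lessapprox\gamma\rho^2\sum_of(o)^2+\rho^3\mathcal E(f)\lessapprox\gamma\|f\|^2+\rho^3\mathcal E(f).$$
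This implies (4.6). Since $\#\mathcal A\lessapprox r^{-d}$,
$$\operatorname{cost}(A)\lessapprox r^{-(d-3)}(\log n)^{C_1}.\tag{4.12}$$

**Step four: the remaining vertices.** First let $A$ be the set of slow vertices with $\mathsf e\ge r^{1/10}$ and $\Lambda\le\log^2n$. Put $T=\lceil r^{-1/2}\rceil$. Within $T+1$ steps, $\mathsf e$ changes by $\lessapprox r^{1/2}$.

Let $K$ be a connected set of at most $M$ vertices within $T$ steps of $A$. The bound on unit cubes gives $\sum_{y\in K}G(x-y)\lessapprox M^{4/d}$ for each $x$. By (3.6),
$$\#\partial K+1\gtrapprox r^{1/5+12/d}\,\#K.$$
An empty boundary would make $K$ fast by (4.7). Thus $\#\partial K\ge r^{0.21}\#K$. Apply Lemma C.1 to the graph induced on $\{\Lambda\le2\log^2n\}$, with $\mathcal A=A$ and the same $\gamma$. It gives $\|f\mathbf 1_A\|^2\lessapprox\gamma\|f\|^2+T\mathcal E(f)$, and (4.12) holds again.

Finally, consider $\{\Lambda\ge\log^2n\}$. Tile space by small cubes of constant side, such that points in equal or face-adjacent cubes are adjacent. Group them into large cubes of side $\asymp r^{-1/2}$. On and near a large cube meeting the region, $\Lambda$ is constant up to a factor $1+o(1)$. W.h.p. every small cube there has $\asymp\Lambda$ vertices, of degree $\asymp\Lambda$.

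Write $f_Q$ for the average of $f$ on a small cube $Q$. Both $\|(f-f_Q)\mathbf 1_Q\|^2$ and $\Lambda^2(f_Q-f_{Q'})^2$, for face-adjacent $Q'$, are at most a constant times the energy on $Q\cup Q'$. Require the $f_Q$ to sum to zero in each large cube. The Poincaré inequality for a grid then bounds the squared norm on the region by $Cr^{-1}\mathcal E(f)$. The cost is $\lessapprox r^{-d/2}$.

**Conclusion.** On the span of the eigenvectors with eigenvalues in $(a,b]$, we have $\mathcal E(f)\lesssim r^2\|f\|^2$. Sum (4.6) over all our sets except $A_0$. On a subspace of this span of codimension $N'\le r^{-(d-3)}(\log n)^C$,
$$\|f\mathbf 1_{A_0^c}\|^2\lesssim\|f\|^2/\log n.\tag{4.13}$$
Imposing the conditions for $A_0$ as well forces $f=0$. Hence $\mathsf N(a,b]\le N'+\operatorname{cost}(A_0)$, and (4.11) gives the upper bound in (2.2).

Taking a trace in (4.13) gives
$$\sum_j\|f_j\mathbf 1_{A_0^c}\|^2\le N'+C\mathsf N/\log n.$$
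By Step two, $A_0\subset\mathcal S$ in the original coordinates when $C$ is large. By the lower bound in (2.2), $N'\le\mathsf N/\log n$ w.h.p. This proves (2.3). ∎

## Appendix A. Technical background

### A.1 Results from the lace expansion

For each $d$, let $\varphi:\mathbb R^d\to[0,1]$ be even and compactly supported, with integral one. Suppose that, for some $c_0>0$ independent of $d$,
$$1-\hat\varphi(k)\ge c_0(|k|^2\wedge1),\qquad\|\varphi^{*3}\|_\infty+\sup_{|y|\ge d^{1/4}}\varphi^{*2}(y)\to0\quad(d\to\infty).\tag{A.1}$$
These conditions imply (H1) of [12] and Assumption 1.1 of [8]. For large $d$, the following then hold uniformly in $\zeta\in[\zeta_c/2,\zeta_c)$.

1. By [12, Theorems 1.2 and 1.3], we have $1\le\zeta_c\le2$, $\chi\asymp(\zeta_c-\zeta)^{-1}$ and $\zeta|\hat\tau_\zeta|\le2/(1-\hat\varphi)$. The critical triangle diagram tends to zero as $d\to\infty$.
2. By [6, Theorem 1.12], the small triangle implies $\mathbb P_{\zeta_c}(\#\mathcal C\ge k)\asymp k^{-1/2}$.
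3. By [8, Theorem 1.3], $\tau_{\zeta_c}(y)\lesssim(1+|y|)^{2-d}$.
4. By [8, (1.15) and Lemma 1.7], $\mathsf t=\delta_0+J_\zeta*\mathsf t$ for a function $J_\zeta$ with $\int(1+|y|^2)|J_\zeta|\lesssim1$.

### A.2 Proof of Lemma 3.1

We first verify (A.1) for $\varphi=\mathbf 1_U$. Let $X$ be uniform on $U$. By symmetry its covariance is $L_U^2\mathbf I$, and $L_U$ is bounded above and below by absolute constants because $U$ is unconditional [5].

For a unit vector $\theta$, the variable $Y=\theta\cdot X$ is symmetric and log-concave, so its density is bounded by an absolute constant. By unimodality, $Y$ has the law of $VZ$, with $V$ uniform on $[-1,1]$ and independent of $Z$. Thus, with absolute constants,
$$1-\hat\varphi(t\theta)=\mathbb E\Big[1-\frac{\sin tZ}{tZ}\Big]\ge c\,\mathbb E[(tY)^2\wedge1]\ge c_0(t^2\wedge1).$$
Taking $\theta=y/|y|$ gives
$$\varphi^{*2}(y)=|U\cap(U+y)|\le2\mathbb P(Y\ge|y|/2)\le4L_U^2/|y|^2.$$
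The Euclidean ball of radius $d^{1/4}$ has volume tending to zero, so $\|\varphi^{*3}\|_\infty\to0$ as well. This proves (A.1), hence (3.1) and $\chi\asymp\ell$.

Integrating item 4 against $1$ and $|y|^2$ gives $\int|y|^2d\mathsf t=\chi^2\int|y|^2J_\zeta$. The moment is finite by (3.4). This proves (3.2).

By item 1, $|\hat{\mathsf t}|\le4/(1-\hat\varphi)$. By (A.1) and Plancherel's theorem, $I_j=(2\pi)^{-d}\int\hat\varphi^2|\hat{\mathsf t}|^j$ is bounded independently of large $d$ for $j\le8$. The case $j=5$ gives the second bound in (3.3).

Finally, $\mathsf t-\delta_0\le\zeta\varphi*\mathsf t$ implies $\mathsf t^{*4}-\delta_0\le4\zeta\varphi*\mathsf t^{*4}$. By Fourier inversion and Cauchy–Schwarz, the integral in (3.3) is at most $8(\varphi^{*4}(0)I_8)^{1/2}$. This tends to zero as $d\to\infty$. ∎

## Appendix B. Proofs of additional lemmas

### B.1 Proof of Lemma 3.3

We use a thinning bound. If an increasing event is witnessed by at most $j$ points, then its probability at intensity $\zeta$ is at most $(\zeta/\zeta')^j$ times its probability at $\zeta'\le\zeta$. With (3.2), at any intensity at most $\zeta_ce^{10/j}$ this gives
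$$\mathbb E\#B(0,j)\lesssim j,\qquad\mathbb E\sum_{y\in B(0,j)}|y|^2\lesssim j^2.\tag{B.1}$$

**Part (a).** Let $\theta(u)=\mathbb P_{\zeta_\rho}(\max_{y\in\mathcal C}|y|>u)$, and let $v$ exceed the Euclidean radius of $U$. Suppose that a path $(\gamma_i)$ from $0$ reaches norm greater than $u+2v$. Let $k$ be the first index with $|\gamma_k|>v$. For each $j\le k$, the part of the path after $\gamma_j$ travels further than $u$ from $\gamma_j$. By the BK and Markov inequalities, the case $k>k_0$ has probability at most $\chi\theta(u)/k_0$.

If $k\le k_0$, compare the averages of $\gamma$ over successive dyadic initial segments, and then over final segments. This gives
$$v^2\le|\gamma_k|^2\lesssim(\log k_0)^2\sum_{i<j\le k}\frac{|\gamma_j-\gamma_i|^2}{(j-i)^2}.$$
By BK and (B.1), each dyadic range of $j-i$ contributes $O(\chi\theta(u))$ in expectation. Hence
$$\theta(u+2v)\le C\big(\rho/k_0+\rho(\log k_0)^3/v^2\big)\theta(u).$$
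With $k_0$ a large multiple of $\rho$ and $v=\sqrt\rho\log^2n$, the factor is at most $1/2$. Iteration gives $\theta(\sqrt\rho\log^4n)\lesssim e^{-c\log^2n}$. The thinning bound now proves (a).

**Part (b).** Apply the tree-graph argument to a tree of geodesics from $x$, whose segments have at most $10\rho$ steps. By (B.1),
$$\mathbb E(\#B(x,10\rho))^j\le(2j-3)!!\,(C\rho)^{2j-1}.$$
So $\#B(x,10\rho)/\rho^2$ has a bounded exponential moment.

**Part (c) and the path bounds.** At a constant subcritical intensity, count ordered $j$-tuples along a path. A path of $\rho$ steps from $x$ has probability at most $\chi^j/\binom\rho j\le(j\chi/\rho)^j$. Taking $j=\lfloor\rho/(e\chi)\rfloor$ and using monotonicity proves the last assertion of the lemma.

Put $V=\lfloor\delta^{-2}\rfloor$. Explore the cluster breadth first, revealing $y+U$ for at most $V$ vertices $y$. Let $\mathbb P_0$ correspond to an intensity bounded by a constant, and $\mathbb P_h$ to $e^h$ times that intensity. The likelihood ratio of the exploration is $Z_h=\exp(hN-(e^h-1)I)$. Here $N$ is the number of points found, and $I\lesssim V$ is the original intensity mass of the revealed region.

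For $q\ge2$ with $qh\le1$, we have $Z_h^q\le Z_{qh}e^{Cq^2h^2V}$. Hölder's inequality gives, for events $F$ determined by the exploration,
$$\mathbb P_h(F)\le e^{Cqh^2V}\,\mathbb P_0(F)^{1-1/q}.\tag{B.2}$$

Let $F$ be the event that the exploration reveals a path of $\rho$ steps from $x$. Use (B.2) with $\mathbb P_h$ the given law, $h=\delta$ and $q=2$. The intensity under $\mathbb P_0$ is at most $\zeta_ce^{-\delta/2}$, so $\mathbb P(F)\lesssim e^{-c\log^2n}$. Failure of (c) implies $F$.

If a path of $\rho$ steps exists and $F$ fails, the cluster has more than $V$ points. Use monotonicity and (B.2) with $\mathbb P_0=\mathbb P_{\zeta_c}$, $h=1/\rho$ and $q=\log n$. By (3.1), this has probability $O(\delta)$.

**Part (d).** Explore by generations until the first $j\in[2\rho,3\rho]$ at which the sphere has at most $\rho\log^2n$ points. Such a $j$ exists under (b). Conditionally, the unexplored points form a Poisson process of intensity at most $\zeta_ce^{1/\rho}$.

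Take $k$ disjoint paths as in (d). After their last visits to $B(x,j)$, they give disjoint paths of $\rho$ steps from distinct points of the sphere, through unexplored points. By BK, this has probability at most
$$(C\delta\rho\log^2n)^k/k!=(C\log^4n)^k/k!.$$
Take $k=\lfloor\log^5n\rfloor$ and apply Menger's theorem. ∎

### B.2 Proof of Lemma 3.4

Put $k=\lceil r^{-1/20}\rceil$ and $v=r^{-6/d}$. Since $d\ge2000$, we have $v^4\le k^{1/4}$ and $v^{d-4}\ge r^{-5}$. Dominate the process by one of constant intensity $\zeta_c\exp(5r^{1/10})$. Fix $z$ and define
$$Y(S)=\sum_{y\in S,\ |y-z|\le2v}G(y-z).$$
Let $Y$ be the sum of $Y(S)$ over clusters $S$ with at least $k$ points. We show that $Y$ has a bounded exponential moment.

Delete each point independently with probability $1/k$, and let $Y'$ be the resulting sum. The thinned process is subcritical. A connected set of $k$ points survives with probability at least $1/4$, so Jensen's inequality gives $\mathbb Ee^{cY/4}\le\mathbb Ee^{cY'}$.

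In the thinned process, let $H(y)=(1+|y|)^{6-d}$. By (3.1), $\mathsf t*G\lesssim H$, and also $H^2\le G$. Integrating each tree diagram from its leaves gives
$$\mathbb EY(\mathcal C(y))^j\le(2j-3)!!\,C^j$$
uniformly in $y$. Thus $\mathbb Ee^{2cY(\mathcal C(y))}\lesssim1$ for small $c$.

Put $Z(S)=(e^{cY(S)}-1)\mathbf 1_{\#S\ge k}$. Using $e^t-1\le te^t$, the Mecke formula, Cauchy–Schwarz and (3.1),
$$\mathbb E\sum_SZ(S)\lesssim\int_{|y-z|\le2v}G(y-z)\,\mathbb E\big[e^{cY(\mathcal C(y))};\#\mathcal C(y)\ge k\big]\,dy\lesssim v^4k^{-1/4}\le1.$$
The function $Z$ is increasing and superadditive, so $\sum_SZ(S)$ increases with the configuration. Conditioning on some clusters leaves a Poisson process outside their neighbourhoods. Expanding the product and conditioning successively therefore gives
$$\mathbb Ee^{cY'}=\mathbb E\prod_S(1+Z(S))\le\exp\Big(\mathbb E\sum_SZ(S)\Big)\lesssim1.$$

With probability $1-O(n^{-3})$, all points of $\mathcal P$ have norm at most $n/2$, and $Y\le\log^2n$ for every $z\in\mathbb Z^d$ with $|z|\le n$. For $x\in K$, use the lattice point nearest to $x$ to get
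$$\sum_{y\in K}G(x-y)\lesssim\log^2n+r^{-5}v^{4-d}\lesssim\log^2n.$$
The capacity bound follows. ∎

## Appendix C. An auxiliary lemma

The following is a local form of the argument in [2].

**Lemma C.1.** *Let $\Gamma$ be a finite simple graph with degrees at most $\Delta$, and let $\mathcal A$ be a set of vertices. Let $\phi>0$, $M\ge4$, and let $T\ge8\Delta^2\phi^{-2}\log M$ be an integer. Suppose that every set $\mathcal K$ of at most $M$ vertices within distance $T$ of $\mathcal A$ has at least $\phi\#\mathcal K$ boundary edges. Then for each $\gamma>0$, on a subspace of codimension at most $4\#\mathcal A/(M\gamma)$,*
$$\sum_{o\in\mathcal A}f(o)^2\le2\gamma\sum_of(o)^2+2T\,\mathcal D(f),\qquad\mathcal D(f)=\sum_{o\sim o'}(f(o)-f(o'))^2.$$

*Proof.* Let $P=I-L_\Gamma/(2\Delta)$, where $L_\Gamma$ is the combinatorial Laplacian. Then $P$ is symmetric and stochastic, and $0\le P\le I$. Let $u=P^j\mathbf 1_{\{o\}}$ with $o\in\mathcal A$ and $j\le T$.

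If $\|u\|_2^2\ge4/M$, the function $w=(u-1/M)_+$ is supported on at most $M$ vertices and has $\|w\|_2^2\ge\|u\|_2^2/2$. Cheeger's inequality gives
$$\mathcal D(u)\ge\mathcal D(w)\ge\phi^2\|w\|_2^2/(2\Delta).$$
Hence $\|Pu\|_2^2\le(1-\phi^2/(8\Delta^2))\|u\|_2^2$, and it follows that $\|P^T\mathbf 1_{\{o\}}\|_2^2\le4/M$.

The operator $\mathbf 1_{\mathcal A}P^T$ thus has squared Hilbert–Schmidt norm at most $4\#\mathcal A/M$. Its squared norm is at most $\gamma$ on a subspace of the stated codimension. Finally, $\|f-P^Tf\|_2^2\le T\mathcal D(f)$ by the spectral theorem. ∎
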